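\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hs}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp and coarse phase transitions in Gaussian detection\\ with homogeneous priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the detection of a random signal in Gaussian white noise when the prior is homogeneous, that is, uniform on an orbit of a compact group of orthogonal transformations. For the spiked $p$-tensor with Rademacher prior, Chen \cite{Chen} proved that the total variation distance between the two hypotheses jumps from $0$ to $1$ if $p\geq 3$, whereas it grows gradually if $p=2$. We show that this dichotomy is general. For every sequence of homogeneous priors, the transition is sharp if and only if the overlap of two independent signals, at the critical scale, tends to zero in probability. We bound the width of the transition in terms of this overlap, and the order of the bound cannot be improved in general. Next, we consider an arbitrary tensor of fixed order hidden by a uniform permutation, signed permutation, or orthogonal matrix. If the overlap converges in law to $K$, we prove that for every signal-to-noise ratio $\beta$ strictly below the distinguishability threshold, the log-likelihood ratio is asymptotically normal with variance $\log \e e^{\beta^2K}$. No bound on the second moment of the likelihood ratio is assumed.
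\end{abstract}

\tableofcontents

\section{Introduction}

A basic question about a signal hidden in Gaussian noise is how the total variation distance between the spiked and unspiked observations passes from $0$ to $1$ as the signal-to-noise ratio $\beta$ increases. Two behaviors are known. In the spiked Wigner matrix with Rademacher prior, the limiting distance is positive for every $\beta>0$ and rises continuously to $1$. This follows from the central limit theorem of Aizenman, Lebowitz, and Ruelle \cite{ALR} for the Sherrington--Kirkpatrick model. In the spiked $p$-tensor with the same prior and $p\geq 3$, Chen \cite{Chen} proved that the limit is $0$ below a threshold and $1$ above it. He identified this threshold with the critical temperature of the pure $p$-spin model, closing the gap between the results of Perry, Wein, and Bandeira \cite{PWB} and Lesieur et al.\ \cite{LMLKZ}.

Both behaviors have been found for other priors. Sharp transitions were established for tensors with i.i.d.\ priors and several spikes by Chen, Handschy, and Lerman \cite{CHL}, and for the spherical prior by Jagannath, Lopatto, and Miolane \cite{JLM}. Gaussian fluctuations of the log-likelihood ratio are known for various spiked matrices \cite{BM,CHaL,EJ,OMH}. In particular, El Alaoui, Krzakala, and Jordan \cite{EKJ} reached the threshold in the Wigner model with a bounded i.i.d.\ prior. These proofs use the structure of the model at hand, through random matrix theory, cycle counts, the cavity method, or replica symmetry breaking bounds. To our knowledge, there has been no general criterion that decides which behavior occurs, and no limit theorem for an arbitrary hidden tensor that holds up to the threshold.

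This paper gives both. We consider {\it homogeneous} priors, in which a fixed vector is moved by a uniform element of a compact group of orthogonal transformations. The Rademacher and spherical tensor models are of this type, as are hidden submatrices, matchings, and copies of any weighted hypergraph. Our first result is a dimension-free inequality that compares the total variation distances at two signal-to-noise ratios. It leads to a characterization: the transition is sharp exactly when the overlap of two independent signals vanishes at the critical scale. If it does not vanish, one explicit quadratic statistic beats random guessing at every positive $\beta$ below that scale, at least along a subsequence. These are counterparts for detection of the theorems of Friedgut and Kalai \cite{FK} and Friedgut \cite{Fri} on monotone graph properties, with the quadratic statistic in the role of a small subgraph.

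Our second result determines the shape of the transition when an arbitrary tensor of fixed order is hidden by a permutation, a signed permutation, or an orthogonal matrix. If the overlap converges in law to $K$, then at every $\beta$ strictly below the distinguishability threshold the distance converges to
$$
2\Phi\Bigl(\frac12\sqrt{\log \e e^{\beta^2K}}\Bigr)-1,
$$
where $\Phi$ is the standard normal distribution function. The two examples above correspond to $K=\chi_1^2/2$ and $K=0$. The formula is the one that a second moment calculation would suggest, as in small subgraph conditioning \cite{Jan}, but it remains true when the second moment is exponentially large. It also holds without symmetry, provided that the overlaps are asymptotically independent and the spiked law is contiguous to the unspiked one at some larger $\beta$.

As in \cite{Chen}, we regard the likelihood ratio as the partition function of a spin glass and study the overlap under its Gibbs measure. No Parisi formula is available in this generality, and we use the Ornstein--Uhlenbeck semigroup in its place. First, reverse hypercontractivity turns the failure of distinguishability into a moment bound of order slightly larger than one. Second, this bound forces the Gibbs overlap to have exponential tails, because increasing the strength of the planted signal tilts the overlap exponentially. Third, we compute the Gibbs overlap for very small $\beta$, where the necessary moments are bounded, and extend the result up to the threshold by analytic continuation in $L^q$.

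Several ingredients come from earlier work. Reverse hypercontractivity was used for converse bounds in testing by Liu, van Handel, and Verd\'u \cite{LHV}. In \cite[Theorem 2]{Blocks}, a reverse H\"older inequality bounds a second moment at half the signal strength in terms of the Hellinger affinity. Our Lemma \ref{lem:moment} is an inequality of the same kind, in which the exponent is close to one and almost no signal is lost. The stochastic calculus in the last step follows Comets and Neveu \cite{CN}. The notion of quasirandomness, and its derivation from the dimensions of representations, are adapted from \cite{CGW,Gow}. The fact that contiguity and a vanishing overlap together imply indistinguishability can also be deduced from Shamov's approximation theorem for Gaussian multiplicative chaos \cite{Sha}. For bounds on detection thresholds of general combinatorial classes, see \cite{ABDL}. For sharp thresholds in recovery, see \cite{MNSSZ}, and for the relation between contiguity and mutual information in sparse models, see \cite{MSS}.

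Section \ref{sec2} states the results. Section \ref{sec3} proves them, using three propositions on the high temperature phase that are established in Section \ref{sec4}. A fact about tensor representations is proved in the Appendix.

\section{Main results}\label{sec2}

For each $N\geq 1$, let $\mu=\mu_N$ be a compactly supported probability measure on $\R^n$, where $n=n_N$ is arbitrary. We call $\mu$ the prior and usually omit the index $N$. Let $X,X^1,X^2,\ldots$ be i.i.d.\ with law $\mu$, and let $W$ be an independent standard Gaussian vector. For $\beta\geq 0$, set
$$
T_\beta=W+\beta X,\qquad d(\beta)=d_N(\beta)=d_{TV}(W,T_\beta).
$$
The function $d$ is continuous and nondecreasing. Denote the laws of $W$ and $T_\beta$ by $Q$ and $P_\beta$, and write $\|f\|_q=(\e|f(W)|^q)^{1/q}$. The likelihood ratio $dP_\beta/dQ$ is the partition function
$$
Z_\beta(y)=\int e_{\beta x}(y)\,\mu(dx),\qquad e_x(y):=\exp\bigl(x\cdot y-|x|^2/2\bigr).
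$$
The overlaps are the inner products $K_{\ell,\ell'}=X^\ell\cdot X^{\ell'}$, without normalization. Recall that $P_\beta$ is {\it contiguous} to $Q$ if $Q(B_N)\to0$ implies $P_\beta(B_N)\to 0$. This holds if and only if $Z_\beta(T_\beta)$ is tight.

\begin{definition}
A prior is homogeneous if it is the law of $gx_0$, where $x_0\in\R^n$ is fixed and $g$ is a Haar distributed element of a closed subgroup of $O(n)$.
\end{definition}

The model of \cite{Chen} is equivalent to the case $X=\sqrt{N/2}\,u^{\otimes p}$ with $u$ uniform on $\{\pm N^{-1/2}\}^N$, since the symmetrization of the observation is a sufficient statistic. Our first theorem holds in every dimension and for every group.

\begin{theorem}\label{thm1}
Let $\mu$ be homogeneous and set $\sigma(\beta)=\e\min(1,\beta^2|K_{1,2}|)$. For all $\beta>0$ and $0<\delta<1$,
$$
d\bigl((1-\delta)\beta\bigr)^2\bigl(1-d(\beta)\bigr)\leq 4\,\sigma(\beta)^{\delta^2/5}.
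$$
\end{theorem}

Thus, if $d$ takes values in $[\varepsilon,1-\varepsilon]$ on the interval $[(1-\delta)\beta,\beta]$, then
\begin{equation}\label{width}
\delta\leq\sqrt{\frac{5\log(4/\varepsilon^3)}{\log(1/\sigma(\beta))}}.
\end{equation}
The dependence on $\sigma(\beta)$ is of optimal order; see Remark \ref{rmk:rem}. Homogeneity cannot be dropped. Indeed, replacing $\mu$ by $(\mu+\delta_0)/2$ decreases $\sigma$ and halves $d$, so that the distance never exceeds $1/2$.

If $x_0\neq 0$, then $d(0)=0$ and $d(\beta)\to1$ as $\beta\to\infty$. We may therefore rescale $x_0$ so that $d(1)=1/2$. We refer to this normalization as the critical scale.

\begin{definition}
A sequence of priors with $d_N(1)=1/2$ has a sharp transition if $d_N(\beta)\to0$ for all $\beta<1$ and $d_N(\beta)\to 1$ for all $\beta>1$. Otherwise, the transition is coarse.
\end{definition}

\begin{theorem}\label{thm2}
Let $\mu_N$ be homogeneous priors with $d_N(1)=1/2$, and let $\Sigma=\e XX^{\mathsf T}$. The following are equivalent:
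\begin{itemize}
\item[$(i)$] The transition is sharp.
\item[$(ii)$] $K_{1,2}\to 0$ in probability.
\item[$(iii)$] The Hilbert--Schmidt norm $\|\Sigma\|_{\hs}$ tends to $0$.
\item[$(iv)$] For some $\beta\in(0,1)$,
$$
\sup_{\tau\in\R}\bigl|\p(T_\beta\cdot\Sigma T_\beta>\tau)-\p(W\cdot\Sigma W>\tau)\bigr|\to0.
$$
\end{itemize}
\end{theorem}

We now describe the shape of the transition, and we no longer assume any normalization. Define the distinguishability threshold by
$$
\beta_c=\sup\Bigl\{\beta\geq0:\limsup_{N\to\infty}d_N(\beta)<1\Bigr\}\in[0,\infty].
$$
For a real random variable $K$, set $\Lambda(t)=\log\e e^{tK}$. We write $\Rightarrow$ for convergence in law, and we allow normal laws to have variance zero.

\begin{theorem}\label{thm3}
Fix $p\geq1$ and let $x_N\in(\R^N)^{\otimes p}$ be arbitrary. Let $G_N$ be the group of $N\times N$ permutation matrices, signed permutation matrices, or orthogonal matrices. Let
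$$
X=g_1^{\otimes p}x_N\qquad\mbox{or}\qquad X=(g_1\otimes\cdots\otimes g_p)x_N,
$$
where $g_1,\ldots,g_p$ are independent Haar elements of $G_N$. Assume that $\beta_c>0$. Then $K_{1,2}$ is tight. If $K_{1,2}\Rightarrow K$, then for every $0<\beta<\beta_c$, the number $v=\Lambda(\beta^2)$ is finite and
\begin{equation}\label{clt}
\begin{gathered}
\log Z_\beta(W)\Rightarrow N(-v/2,v),\qquad \log Z_\beta(T_\beta)\Rightarrow N(v/2,v),\\
d_N(\beta)\to2\Phi(\sqrt v/2)-1.
\end{gathered}
\end{equation}
\end{theorem}

By Helly's theorem, every sequence has a subsequence along which $d_N$ converges pointwise. Along it, the limit is $1$ above $\beta_c$. If $\beta_c>0$, then $K_{1,2}$ converges in law along a further subsequence, so Theorem \ref{thm3} describes every possible limit of $d_N$ away from the single point $\beta_c$. The finiteness of $v$ also gives the general bound $\beta_c^2\leq\sup\{t:\Lambda(t)<\infty\}$, which is the spectral threshold in the spiked Wigner model. Here are three familiar cases, with $u$ uniform on $\{\pm N^{-1/2}\}^N$ or on the unit sphere:
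$$
\begin{array}{l|c|c}
X&K&\Lambda(\beta^2)\\ \hline
\sqrt{N/2}\,u^{\otimes p},\ p\geq3&0&0\\
\sqrt{N/2}\,u^{\otimes 2}&\chi_1^2/2&-\frac12\log(1-\beta^2)\\
\mbox{uniform permutation matrix}&\mbox{Poisson}(1)&e^{\beta^2}-1
\end{array}
$$
Note that $\Lambda$ is computed from the limiting overlap. The second moment $\e Z_\beta(W)^2=\e e^{\beta^2K_{1,2}}$ may diverge well before $\beta_c$.

Theorem \ref{thm3} follows from a criterion that makes no reference to a group.

\begin{definition}
A sequence of priors is quasirandom with limiting overlap $K$ if the vector $(K_{1,2},K_{2,3},K_{3,4},K_{4,1})$ converges in law to four independent copies of $K$.
\end{definition}

\begin{theorem}\label{thm4}
The following statements hold:
\begin{itemize}
\item[$(i)$] Let $\mu_N$ be quasirandom with limiting overlap $K$, and not necessarily homogeneous. If $P_{\beta_1}$ is contiguous to $Q$, then for every $0<\beta<\beta_1$, the number $v=\Lambda(\beta^2)$ is finite and \eqref{clt} holds.
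\item[$(ii)$] Let $\mu_N$ be homogeneous with $\beta_c>0$. Then $P_\beta$ is contiguous to $Q$ for every $\beta<\beta_c$. If $K_{1,2}\Rightarrow K$, then $\log Z_\beta(W)$ has a normal limit for every $0<\beta<\beta_c$ if and only if the sequence is quasirandom.
\end{itemize}
\end{theorem}

We do not identify the limit law for priors that are not quasirandom, such as $X=\pm x_0$, and we do not study the limit at $\beta_c$ itself.

Our last theorem locates the threshold through the free energy, under a condition that involves only small overlaps. In its first case, the hypothesis says that the quenched and annealed free energies agree to leading order. This is the definition of high temperature in \cite{Chen}.

\begin{theorem}\label{thm5}
Let $\beta_1>0$. Assume that for some $\varepsilon>0$,
\begin{equation}\label{local}
\sup_N\e\bigl[e^{\beta_1^2K_{1,2}};K_{1,2}\leq\varepsilon N\bigr]<\infty.
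\end{equation}
Assume also that either the priors are homogeneous and $\e\log Z_{\beta_1}(W)=o(N)$, or the priors are arbitrary and $\e\log Z_{\beta_1}(T_{\beta_1})=o(N)$. Then $P_\beta$ is contiguous to $Q$ for every $\beta<\beta_1$.
\end{theorem}

\begin{remark}
Suppose that $|X|^2\leq CN$ and $\limsup N^{-1}\e\log Z_\beta(W)<0$. Gaussian concentration then gives $Z_\beta(W)\to0$ in probability, so $d_N(\beta)\to1$. Hence $\beta_c$ equals the critical inverse temperature for all homogeneous priors with $|X|^2\leq CN$ whose free energy converges and which satisfy \eqref{local} for every $\beta_1$.

In the first row of the table, $K_{1,2}=NR^p/2$, where $\p(|R|>y)\leq2e^{-Ny^2/2}$. On the event $K_{1,2}\leq\varepsilon N$, we have $K_{1,2}\leq(2\varepsilon)^{1-2/p}NR^2/2$. Thus \eqref{local} holds for every $\beta_1$, and Theorems \ref{thm3} and \ref{thm5} contain the total variation statement of \cite[Theorem 1]{Chen}.
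\end{remark}

\begin{remark}
For an example without homogeneity, let $X=N^{-1/2}u\otimes w$, where $u\in\R^N$ and $w\in\R^M$ are independent and $M/N\to\alpha\in(0,\infty)$. Assume that each vector has i.i.d.\ bounded entries with mean zero and variance one. Then $K_{1,2}=\sqrt{M/N}\,\xi\xi'$, where $\xi=u^1\cdot u^2/\sqrt N$ and $\xi'=w^1\cdot w^2/\sqrt M$. By the multivariate central limit theorem, the sequence is quasirandom with $\Lambda(t)=-\frac12\log(1-\alpha t^2)$.

Suppose that $\sqrt\alpha\beta_1^2<c<1$. By Chernoff's bound, there is $\eta>0$ such that $|\xi|$ and $|\xi'|$ have tails at most $2e^{-cy^2/2}$ for $y\leq\eta\sqrt N$. Since $\xi\xi'\leq(\xi^2+\xi'^2)/2$, the event $\max(|\xi|,|\xi'|)\leq\eta\sqrt N$ makes a bounded contribution to \eqref{local}. Its complement contributes at most $4\exp(\beta_1^2\varepsilon N-c\eta^2N/2)$, which is bounded for small $\varepsilon$. Therefore \eqref{clt} holds for all $\beta<\beta_1$ whenever $\alpha\beta_1^4<1$ and the relative entropy $\e\log Z_{\beta_1}(T_{\beta_1})$ is $o(N)$. This is asymptotic normality in the interior of the paramagnetic phase, as conjectured by El Alaoui and Jordan \cite{EJ}.
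\end{remark}

\section{Proof of Theorems \ref{thm1}--\ref{thm5}}\label{sec3}

\subsection{Total variation distance and fractional moments}

For $0\leq\rho\leq1$, let $U_\rho f(y)=\e f(\rho y+\sqrt{1-\rho^2}\,W)$ be the Ornstein--Uhlenbeck operator. It is a contraction of $L^q(Q)$ for $q\geq1$. Since $U_\rho e_x=e_{\rho x}$, we have $U_\rho Z_\beta=Z_{\rho\beta}$. We use three classical facts, none of which depends on the dimension.
\begin{itemize}
\item (Nelson \cite{Nel}.) If $1<q\leq q'$ and $\rho^2\leq(q-1)/(q'-1)$, then $\|U_\rho f\|_{q'}\leq\|f\|_q$.
\item (Borell \cite{Bor}.) If $q'\leq q<1$, $\rho^2\leq(1-q)/(1-q')$, and $f>0$, then $\|U_\rho f\|_{q'}\geq\|f\|_q$.
\item (Stein \cite[Chapter III]{Ste}.) For $1<q<\infty$, the map $z\mapsto U_{e^{-z}}$ extends to a holomorphic family of contractions of $L^q(Q)$ on the sector $|\arg z|<\frac\pi2(1-|2/q-1|)$.
\end{itemize}

Our starting point is the identity
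\begin{equation}\label{tv}
1-d(\beta)=\e\min\bigl(1,Z_\beta(W)\bigr)=\e\min\bigl(1,1/Z_\beta(T_\beta)\bigr),
\end{equation}
which is another way to write \cite[Lemma 1]{Chen}. Its version for a given signal is
$$
a_\beta(x)=\e\min\bigl(1,1/Z_\beta(W+\beta x)\bigr).
$$
If $\mu$ is homogeneous, then $Z_\beta$ is invariant under the group, so $a_\beta=1-d(\beta)$ on the support of $\mu$. For any prior and any $M\geq1$, Markov's inequality gives
\begin{equation}\label{markov}
\mu\Bigl(a_\beta<\frac1{2M}\Bigr)\leq2\,\p\bigl(Z_\beta(T_\beta)>M\bigr).
\end{equation}
If $\mu(A)>0$, denote by $Z^A_\beta$ the likelihood ratio for the prior $\mu(\cdot\,|A)$. Then
\begin{equation}\label{cond}
\|Z^A_\beta-Z_\beta\|_1\leq2\mu(A^c).
\end{equation}

\begin{lemma}\label{lem:moment}
Let $\beta>0$ and $0<\rho<1$. If $\mu(A)>0$ and $a_\beta\geq\eta>0$ on $A$, then $\|Z^A_{\rho\beta}\|_{1/\rho}\leq1/(\eta\mu(A))$. In particular, every homogeneous prior satisfies
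\begin{equation}\label{hom}
\|Z_{\rho\beta}\|_{1/\rho}\leq\frac1{1-d(\beta)}.
\end{equation}
\end{lemma}

\begin{proof}
Set $q=1/\rho$ and $\theta=\min(1,1/Z_\beta)$. Define
$$
\theta_x(w)=\theta(w+\beta x),\qquad h_x(y)=(U_\rho\theta_x)(y-\rho\beta x).
$$
A shift of the Gaussian variable gives
$$
U_\rho(e_{\beta x}\theta)(y)=e_{\rho\beta x}(y)\,\e\,\theta\bigl(\rho y+(1-\rho^2)\beta x+\sqrt{1-\rho^2}\,W\bigr)=e_{\rho\beta x}(y)h_x(y).
$$
Integrating in $x$, we obtain $\int e_{\rho\beta x}h_x\,\mu(dx)=U_\rho(Z_\beta\theta)\leq1$. By H\"older's inequality,
$$
\int_Ae_{\rho\beta x}\,\mu(dx)\leq\Bigl(\int_A e_{\rho\beta x}h_x\,\mu(dx)\Bigr)^{1-\rho}\Bigl(\int_Ae_{\rho\beta x}h_x^{1-q}\,\mu(dx)\Bigr)^{\rho}.
$$
The first factor is at most $1$. Taking the $q$-th power and shifting the Gaussian variable again,
$$
\mu(A)^q\|Z^A_{\rho\beta}\|_q^q\leq\int_A\e\bigl[(U_\rho\theta_x)(W)^{1-q}\bigr]\mu(dx).
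$$
Borell's inequality applies to the exponents $1-q$ and $1-\rho$, because $\rho^2=\rho/q$. Since $0<\theta_x\leq1$, it gives
$$
\|U_\rho\theta_x\|_{1-q}\geq\|\theta_x\|_{1-\rho}\geq a_\beta(x)^{1/(1-\rho)}.
$$
As $(1-q)/(1-\rho)=-q$, the last integrand is at most $a_\beta(x)^{-q}\leq\eta^{-q}$.
\end{proof}

The next lemma uses such a moment to discard the configurations that have a large overlap with the signal.

\begin{lemma}\label{lem:split}
Let $\mu$ be any prior. Let $0<b<r$, $q>1$, $s=1-1/q$, and $k\geq0$. Write
$$
Z_b(T_b)=\int e_{bx}(W)e^{b^2X\cdot x}\mu(dx)=Z'+Z'',
$$
where $Z'$ and $Z''$ are the integrals over $\{x:X\cdot x\leq k\}$ and $\{x:X\cdot x>k\}$. Then
$$
\e Z'=\e\bigl[e^{b^2K_{1,2}};K_{1,2}\leq k\bigr],\qquad\e(Z'')^s\leq\|Z_r\|_q\,e^{-sb(r-b)k}.
$$
\end{lemma}

\begin{proof}
The equality follows from $\e e_{bx}(W)=1$. For the inequality, we evaluate the same function $Z_b$ at an observation with a stronger signal:
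$$
Z_b(T_r)=\int e_{bx}(W)e^{brX\cdot x}\mu(dx)\geq e^{b(r-b)k}Z''.
$$
By H\"older's inequality and $\e Z_b(W)=1$, we have $\e Z_b(T_r)^s=\e[Z_r(W)Z_b(W)^s]\leq\|Z_r\|_q$.
\end{proof}

\subsection{Proof of Theorems \ref{thm1} and \ref{thm2}}

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
Write $\sigma=\sigma(\beta)$. If $\sigma=0$, then $\|\e XX^{\mathsf T}\|_{\hs}^2=\e K_{1,2}^2=0$, so $X=0$ and $d\equiv0$. Assume that $\sigma>0$. Set $b=(1-\delta)\beta$ and $Z=Z_b(T_b)$. For all $z>0$,
$$
(1-1/z)_+^2\leq\min(z,3)+1/z-2.
$$
Indeed, the right side equals $(z-1)^2/z$ for $z\leq3$, and it exceeds $1$ for $z>3$. Since $\e[1/Z]=1$, identity \eqref{tv} and Jensen's inequality give
\begin{equation}\label{dsq}
d(b)^2\leq\e(1-1/Z)_+^2\leq\e\min(Z,3)-1.
\end{equation}

For $\ell\geq0$, apply Lemma \ref{lem:split} with
$$
r=(1-\delta/2)\beta,\qquad q=\frac1{1-\delta/2},\qquad s=\frac\delta2,\qquad k=\frac{\ell}{b\beta}.
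$$
Then $sb(r-b)k=\delta^2\ell/4$, and $\|Z_r\|_q\leq1/(1-d(\beta))$ by \eqref{hom}. If $K_{1,2}\leq k$, then $y=b^2K_{1,2}$ is at most $\ell$, and hence $e^y\leq1+e^\ell\min(1,|y|)$. It follows that $\e Z'\leq1+e^\ell\sigma$. Using $\min(Z,3)\leq Z'+3(Z'')^s$ in \eqref{dsq}, we obtain
$$
d(b)^2\leq e^\ell\sigma+\frac{3e^{-\delta^2\ell/4}}{1-d(\beta)}.
$$
Choose $\ell=\frac45\log(1/\sigma)$. Then $d(b)^2(1-d(\beta))\leq\sigma^{1/5}+3\sigma^{\delta^2/5}\leq4\sigma^{\delta^2/5}$.
\end{proof}

\begin{remark}\label{rmk:rem}
The random energy model shows that \eqref{width} has the right order. Let $\lambda=\sqrt{2\log N}$, and let $X$ be $\lambda$ times a uniformly chosen coordinate vector of $\R^N$. Take $\beta=1+\tau/\lambda$ with $\tau$ fixed, so that $\sigma(\beta)=1/N$ for large $N$. The test $\max_iy_i>\lambda$ gives $d(\beta)\geq\Phi(\tau)-o(1)$.

On the other hand, if the first coordinate is chosen, then
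$$
Z_\beta(T_\beta)=e^{(\lambda+\tau)(W_1+\tau)-\tau^2/2}+V,
$$
where $V\geq0$ is independent of $W_1$ and $\e V\leq1$. The first term is at most $1$ when $W_1\leq-\tau$. By \eqref{tv} and Jensen's inequality, $1-d(\beta)\geq\Phi(-\tau)/2$. Hence $d$ stays away from $0$ and $1$ on intervals of relative length of order $(\log(1/\sigma))^{-1/2}$.
\end{remark}

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
Since $\e K_{1,2}^2=\|\Sigma\|_{\hs}^2$, $(iii)$ implies $(ii)$. Under $(ii)$, $\sigma(\beta)\to0$ for every $\beta$. Applying Theorem \ref{thm1} to the pair $\beta<1$ gives $d_N(\beta)^2/2\to0$, and applying it to the pair $1<\beta$ gives $(1-d_N(\beta))/4\to0$. This proves $(i)$. Clearly, $(i)$ implies $(iv)$.

Assume $(iv)$, and denote the supremum there by $\varepsilon_N$. Set
$$
h(y)=\frac{y\cdot\Sigma y-\tr\Sigma}{\|\Sigma\|_{\hs}}.
$$
Then $\e h(W)=0$, $\e h(W)^2=2$, and $\e h(T_\beta)=\beta^2\|\Sigma\|_{\hs}$. Since $U_\rho h=\rho^2h$, Nelson's inequality bounds every moment of $h(W)$ uniformly in $N$. Also, $\|Z_\beta\|_{1/\beta}\leq2$ by \eqref{hom}. H\"older's inequality therefore shows that $\e h(T_\beta)^2$ is bounded. For any $M>0$,
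$$
\beta^2\|\Sigma\|_{\hs}=\int_\R\bigl(\p(h(T_\beta)>\tau)-\p(h(W)>\tau)\bigr)d\tau\leq2M\varepsilon_N+\frac CM,
$$
where we used Chebyshev's inequality for $|\tau|>M$. Letting $N\to\infty$ and then $M\to\infty$ gives $(iii)$.
\end{proof}

\subsection{Proof of Theorems \ref{thm3} and \ref{thm4}}

We identify a kernel $\Delta(x,y)$ with the integral operator that it defines on $L^2(\mu)$. The results of Section \ref{sec4} are stated under the following two conditions. The first depends on a number $r>0$, and the second on a real random variable $K$.
\begin{itemize}
\item[(M)] There is $q\in(1,2]$ such that $\sup_N\|Z_r\|_q<\infty$.
\item[(Q)] For every bounded continuous $F$ with $\e F(K)=0$, the operator norm of the kernel $F(x\cdot y)$ tends to $0$.
\end{itemize}
Testing against constant functions shows that (Q) implies $K_{1,2}\Rightarrow K$. We use two results from Section \ref{sec4}. By Proposition \ref{prop:tail}, condition (M) implies that
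\begin{equation}\label{exp}
\sup_N\e e^{c|K_{1,2}|}<\infty\quad\mbox{for some $c>0$.}
\end{equation}
By Proposition \ref{prop:clt}, conditions (M) and (Q) imply that $\Lambda(\beta^2)<\infty$ and that \eqref{clt} holds for all $0<\beta<r$.

Note that the first two statements in \eqref{clt} are equivalent. This follows from the identity
$$
\e f(\log Z_\beta(T_\beta))=\e\bigl[Z_\beta(W)f(\log Z_\beta(W))\bigr]
$$
for continuous compactly supported $f$, because $N(v/2,v)$ has density $e^y$ with respect to $N(-v/2,v)$. The third statement follows from the first and \eqref{tv}.

\begin{proof}[\bf Proof of Theorem \ref{thm4}$(i)$]
Let $F$ be as in (Q), and let $\Delta(x,y)=F(x\cdot y)$. Then
$$
\|\Delta\|_{\op}^4\leq\tr\Delta^4=\e\bigl[F(K_{1,2})F(K_{2,3})F(K_{3,4})F(K_{4,1})\bigr]\to0,
$$
so (Q) holds. Fix $\beta<r<\beta_1$ and $0<\varepsilon<1/2$. By contiguity and \eqref{markov}, there is $\eta>0$ such that $A=\{a_{\beta_1}\geq\eta\}$ has $\mu(A)\geq1-\varepsilon$ for all $N$. By Lemma \ref{lem:moment}, the priors $\mu(\cdot\,|A)$ satisfy (M). They also satisfy (Q) with the same $K$, because conditioning multiplies the operator norm of a kernel by at most $1/\mu(A)$.

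Proposition \ref{prop:clt} shows that $v$ is finite and $\log Z^A_\beta(W)\Rightarrow N(-v/2,v)$. This limit does not depend on $\varepsilon$, and $\|Z_\beta-Z^A_\beta\|_1\leq2\varepsilon$ by \eqref{cond}. Letting $\varepsilon\downarrow0$, we see that $Z_\beta(W)$ has the same limit law as $Z^A_\beta(W)$.
\end{proof}

For homogeneous priors, quasirandomness can be tested on powers of the overlap. Set
$$
m_j=\e K_{1,2}^j,\qquad S_j(x,y)=(x\cdot y)^j-m_j.
$$
The kernel $(x\cdot y)^j=x^{\otimes j}\cdot y^{\otimes j}$ is positive semi-definite. By homogeneity, it maps the constant function $1$ to $m_j$. Therefore $S_j$ is positive semi-definite, annihilates the constants, and satisfies $\|S_j\|_{\hs}^2\leq m_{2j}$.

\begin{lemma}\label{lem:powers}
Let $\mu_N$ be homogeneous priors that satisfy \eqref{exp} and $K_{1,2}\Rightarrow K$. If $\|S_j\|_{\op}\to0$ for every $j\geq1$, then the sequence is quasirandom with limiting overlap $K$.
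\end{lemma}

\begin{proof}
For integers $j_1,\ldots,j_4\geq0$,
$$
\e\bigl[K_{1,2}^{j_1}K_{2,3}^{j_2}K_{3,4}^{j_3}K_{4,1}^{j_4}\bigr]=m_{j_1}m_{j_2}m_{j_3}m_{j_4}+\tr(S_{j_1}S_{j_2}S_{j_3}S_{j_4}).
$$
The trace is at most $\|S_{j_1}\|_{\op}\|S_{j_2}\|_{\op}\|S_{j_3}\|_{\hs}\|S_{j_4}\|_{\hs}$ in absolute value, so it tends to $0$. By \eqref{exp}, $m_j\to\e K^j$ and $\e e^{c|K|}<\infty$. The method of moments completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm4}$(ii)$]
If $0<r<\beta_1<\beta_c$, then $\sup_Nd_N(\beta_1)<1$, and \eqref{hom} gives (M). In particular, $P_r$ is contiguous to $Q$ and \eqref{exp} holds. If the sequence is quasirandom, the normal limits follow from part $(i)$.

Conversely, assume that the limits are normal. By (M) and Nelson's inequality, we can fix a small $\beta>0$ such that $\|Z_\beta\|_4$ is bounded. The first three moments of $Z_\beta(W)$ then converge to those of a lognormal variable of mean one, so
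$$
\e Z_\beta(W)^3-\bigl(\e Z_\beta(W)^2\bigr)^3\to0.
$$
Set $m=\e e^{\beta^2K_{1,2}}=\e Z_\beta(W)^2$ and $S=\sum_{j\geq1}\beta^{2j}S_j/j!$, so that $e^{\beta^2x\cdot y}=m+S(x,y)$. Then
$$
\e Z_\beta(W)^3=\e e^{\beta^2(K_{1,2}+K_{2,3}+K_{3,1})}=m^3+\tr S^3.
$$
Since every $S_j$ is positive semi-definite, $\beta^{2j}\|S_j\|_{\op}/j!\leq\|S\|_{\op}\leq(\tr S^3)^{1/3}\to0$. Lemma \ref{lem:powers} applies.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm3}]
The priors are homogeneous, so \eqref{exp} holds as in the preceding proof, and $K_{1,2}$ is tight. By Theorem \ref{thm4} and Lemma \ref{lem:powers}, it remains to show that $\|S_j\|_{\op}\to0$ for each $j\geq1$.

Let $E\subset L^2(\mu)$ be an eigenspace of $S_j$ with eigenvalue $\lambda>0$. It is invariant under the group and orthogonal to the constants. Since the group acts transitively on the support of $\mu$, the space $E$ contains no nonzero fixed vector. The linear map
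$$
J:f\mapsto\int f(x)x^{\otimes j}\mu(dx)\in(\R^N)^{\otimes pj}
$$
commutes with the group action. It is injective on $E$, because $|Jf|^2=\lambda\int f^2d\mu$ for $f\in E$. Thus $JE$ is an invariant subspace on which the group acts nontrivially. By Lemma \ref{lem:rep} in the Appendix, $\dim E\geq N-1$ once $N\geq\max(5,pj+2)$. Consequently,
$$
(N-1)\lambda^2\leq\|S_j\|_{\hs}^2\leq m_{2j}.
$$
The right side is bounded by \eqref{exp}, which completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm5}}

\begin{proof}[\bf Proof of Theorem \ref{thm5}]
We first find sets $A$ with $\mu(A)\to1$ on which $a_{\beta_1}\geq e^{-o(N)}$. In the homogeneous case, take the support of $\mu$ and use the Bretagnolle--Huber inequality \cite{BH},
$$
1-d(\beta_1)\geq\tfrac12\exp\bigl(\e\log Z_{\beta_1}(W)\bigr).
$$
In the other case, $Z=Z_{\beta_1}(T_{\beta_1})$ satisfies $\e(\log Z)_+\leq\e\log Z+\e[1/Z]=o(N)$. Hence $\p(Z>M_N)\to0$ for some $1\leq M_N=e^{o(N)}$, and \eqref{markov} provides $A$.

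Fix $0<b<r<\beta_1$ and set $q=\beta_1/r$. Lemma \ref{lem:moment} gives $\|Z_r^A\|_q\leq e^{o(N)}$. Apply Lemma \ref{lem:split} to the prior $\mu(\cdot\,|A)$ with $k=\varepsilon N$. Then $\e(Z'')^s\to0$, and
$$
\e Z'\leq\mu(A)^{-2}\Bigl(1+\e\bigl[e^{\beta_1^2K_{1,2}};K_{1,2}\leq\varepsilon N\bigr]\Bigr)
$$
is bounded by \eqref{local}. Thus $Z'+Z''$ is tight, and the spiked law for the conditioned prior at strength $b$ is contiguous to $Q$. By \eqref{cond}, so is $P_b$.
\end{proof}

\section{The associated spin glass model}\label{sec4}

This section describes the Gibbs measure under the moment condition (M). No symmetry is assumed.

\subsection{High temperature behavior}

The Gibbs measure, or posterior, is the conditional law of $X$ given $T_\beta$:
$$
G_\beta(dx)=\frac{e_{\beta x}(T_\beta)}{Z_\beta(T_\beta)}\,\mu(dx).
$$
Write $\la\cdot\ra_\beta$ for the average over independent samples $x^1,x^2$ from $G_\beta$. The pairs $(x^1,x^2)$ and $(X,x^1)$ have the same law under $\e\la\cdot\ra_\beta$. This is the Nishimori identity.

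Our first proposition plays the role of the overlap estimates in \cite[Section 4]{Chen}.

\begin{proposition}\label{prop:tail}
Assume {\rm(M)}. Then \eqref{exp} holds. Moreover, for every $0<\beta<r$ there are $c,C>0$ such that for all $N\geq1$ and $k\geq0$,
\begin{equation}\label{tail}
\e\bigl\la I(|x^1\cdot x^2|>k)\bigr\ra_\beta\leq Ce^{-ck}.
\end{equation}
\end{proposition}

Under (Q), the Gibbs average of the overlap is asymptotically deterministic. Its limit is the mean of $K$ under the exponential tilt $e^{\beta^2K}$.

\begin{proposition}\label{prop:overlap}
Assume {\rm(M)} and {\rm(Q)}. For every $0<\beta<r$, we have $\Lambda(\beta^2)<\infty$ and
$$
\lim_{N\to\infty}\e\bigl|\la x^1\cdot x^2\ra_\beta-\Lambda'(\beta^2)\bigr|=0.
$$
\end{proposition}

This determines the fluctuations of the free energy.

\begin{proposition}\label{prop:clt}
Assume {\rm(M)} and {\rm(Q)}. Then \eqref{clt} holds for every $0<\beta<r$, with $v=\Lambda(\beta^2)<\infty$.
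\end{proposition}

\begin{remark}
For homogeneous priors, (M) holds for every $r<\beta_c$. Proposition \ref{prop:tail} then rules out weak recovery below $\beta_c$ whenever $|x_0|\to\infty$. Indeed, for any estimator $\phi$ with values in the unit sphere,
$$
\e\bigl(X\cdot\phi(T_\beta)\bigr)^2\leq\e\bigl\|\la x^1(x^1)^{\mathsf T}\ra_\beta\bigr\|_{\hs}=\e\bigl\la(x^1\cdot x^2)^2\bigr\ra_\beta^{1/2}\leq C.
$$
\end{remark}

\subsection{Proof of Proposition \ref{prop:tail}}

\begin{proof}[\bf Proof of Proposition \ref{prop:tail}]
Let $c=(q-1)r^2$. By Nelson's inequality,
$$
\e e^{cK_{1,2}}=\|Z_{\sqrt c}\|_2^2\leq\|Z_r\|_q^2.
$$
All the moments $\e K_{1,2}^j=|\e X^{\otimes j}|^2$ are nonnegative, so $\e e^{-cK_{1,2}}\leq\e e^{cK_{1,2}}$. This proves \eqref{exp}.

Next, use the notation of Lemma \ref{lem:split} with $b=\beta$, and write $Z=Z_\beta(T_\beta)$. We have $Z''\leq Z$ and $\e Z^{-s}\leq(\e[1/Z])^s=1$. By the Nishimori identity and the Cauchy--Schwarz inequality,
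$$
\e\bigl\la I(x^1\cdot x^2>k)\bigr\ra_\beta=\e\frac{Z''}Z\leq\e\Bigl(\frac{Z''}Z\Bigr)^{s/2}\leq\bigl(\e(Z'')^s\bigr)^{1/2}\leq\|Z_r\|_q^{1/2}e^{-s\beta(r-\beta)k/2}.
$$
For the lower tail, replace $Z''$ by the corresponding integral over $\{x:X\cdot x<-k\}$. Its mean is at most $e^{-\beta^2k}$, so the same argument gives the bound $e^{-s\beta^2k/2}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:overlap}}

The main step is the following lemma. Its proof relates two samples from the Gibbs measure to a model with two independent spikes.

\begin{lemma}\label{lem:vanish}
Assume {\rm(M)}. Let $\Delta=\Delta_N$ be uniformly bounded real kernels with $\|\Delta\|_{\op}\to0$, and set
$$
f_b(w)=\iint\Delta(x,y)e_{b(x+y)}(w)\,\mu(dx)\mu(dy).
$$
Then $\|f_\beta\|_1\to0$ for every $0<\beta<r$.
\end{lemma}

\begin{proof}
We may assume that $|\Delta|\leq1$.

\smallskip
{\noindent\bf Step 1: A moment bound for two spikes.} Let $s=1-1/q$ and $C=\sup_N\|Z_r\|_q\geq1$. H\"older's inequality gives $P_r(B)\leq CQ(B)^s$ for every Borel set $B$. Using this twice, together with Jensen's inequality,
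\begin{align*}
\p(W+rX^1+rX^2\in B)&=\e P_r(B-rX)\leq C\,\e\bigl[Q(B-rX)^s\bigr]\\
&\leq CP_r(B)^s\leq C^2Q(B)^{s^2}.
\end{align*}
The law on the left has density $\widehat Z=\iint e_{r(x+y)}\,\mu(dx)\mu(dy)$ with respect to $Q$. Taking $B=\{\widehat Z>\lambda\}$, we get $\lambda Q(B)\leq C^2Q(B)^{s^2}$, that is,
$$
Q(\widehat Z>\lambda)\leq(C^2/\lambda)^{1/(1-s^2)}.
$$
Fix $1<q_1<1/(1-s^2)$. Since $|f_r|\leq\widehat Z$, we conclude that $\sup_N\|f_r\|_{q_1}<\infty$.

\smallskip
{\noindent\bf Step 2: Very high temperature.} For any $b$,
$$
\|f_b\|_2^2=\e\Bigl[\Delta(X^1,X^2)\Delta(X^3,X^4)\,e^{b^2(X^1+X^2)\cdot(X^3+X^4)}\Bigr].
$$
Given $X^3$ and $X^4$, the exponential equals $\psi(X^1)\psi(X^2)$, where $\psi(x)=e^{b^2x\cdot(X^3+X^4)}$. Integrating first in $X^1$ and $X^2$, we obtain
$$
\|f_b\|_2^2\leq\|\Delta\|_{\op}\,\e e^{2b^2(K_{1,3}+K_{1,4})}\leq\|\Delta\|_{\op}\,\e e^{4b^2K_{1,2}}.
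$$
By \eqref{exp}, there is $b_0\in(0,r)$ such that $\|f_b\|_2\to0$ for all $b\leq b_0$.

\smallskip
{\noindent\bf Step 3: Analytic continuation.} Fix $0<\beta<r$ and define
$$
\varphi_N(z)=\e\bigl[\operatorname{sign}(f_\beta(W))\,(U_{e^{-z}}f_r)(W)\bigr].
$$
By Stein's theorem in $L^{q_1}(Q)$ and Step 1, these functions are holomorphic and uniformly bounded on a sector around the positive real axis. The sector does not depend on $N$. For real $z>0$, we have $U_{e^{-z}}f_r=f_{re^{-z}}$. Step 2 therefore gives $\varphi_N(z)\to0$ for all real $z\geq\log(r/b_0)$. By Vitali's theorem, $\varphi_N\to0$ on the whole sector. In particular, $\|f_\beta\|_1=\varphi_N(\log(r/\beta))\to0$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:overlap}]
Fix $0<\beta<r$ and set $t=\beta^2$. Let $F$ be continuous with compact support. We claim that
\begin{equation}\label{claim}
\e\bigl[F(K)e^{tK}\bigr]=0\quad\Longrightarrow\quad\e\bigl|\la F(x^1\cdot x^2)\ra_\beta\bigr|\to0.
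\end{equation}
Indeed, by (Q), Lemma \ref{lem:vanish} applies to the kernel $\Delta(x,y)=F(x\cdot y)e^{t\,x\cdot y}$. Since $e_{\beta x}e_{\beta y}=e^{t\,x\cdot y}e_{\beta(x+y)}$, we have
$$
\la F(x^1\cdot x^2)\ra_\beta=\frac{f_\beta(T_\beta)}{Z_\beta(T_\beta)^2},\qquad|f_\beta|\leq Z_\beta^2\sup|F|.
$$
Changing the measure from $P_\beta$ to $Q$,
$$
\e\bigl|\la F(x^1\cdot x^2)\ra_\beta\bigr|=\e\frac{|f_\beta(W)|}{Z_\beta(W)}\leq\bigl(\|f_\beta\|_1\sup|F|\bigr)^{1/2}\to0.
$$

For each integer $k\geq1$, choose a continuous $\chi_k:\R\to[0,1]$ that equals $1$ on $[-k,k]$ and vanishes outside $[-k-1,k+1]$. Set $c_k=\e[\chi_k(K)e^{tK}]$. By \eqref{tail}, we can fix $k_0$ such that $c_{k_0}>0$ and $\e\la\chi_{k_0}(x^1\cdot x^2)\ra_\beta\geq1/2$ for all $N$. Applying \eqref{claim} to $F=c_k\chi_{k_0}-c_{k_0}\chi_k$ gives $c_k/2\leq c_{k_0}$. Letting $k\to\infty$, we find that $\e e^{tK}<\infty$.

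This holds for all $0<t<r^2$. In addition, $\e e^{c|K|}<\infty$ for some $c>0$, by \eqref{exp} and Fatou's lemma. Hence $\Lambda$ is smooth on $(-c,r^2)$. For $k\geq k_0$, set
$$
\lambda_k=\frac{\e[K\chi_k(K)e^{tK}]}{c_k}.
$$
Then $|\lambda_k|\leq k+1$, and $\lambda_k\to\Lambda'(t)$ by dominated convergence. Applying \eqref{claim} to $F(y)=(y-\lambda_k)\chi_k(y)$ yields
$$
\limsup_{N\to\infty}\e\bigl|\la x^1\cdot x^2\ra_\beta-\lambda_k\bigr|\leq\sup_N\e\bigl\la(|x^1\cdot x^2|+k+1)I(|x^1\cdot x^2|>k)\bigr\ra_\beta.
$$
By \eqref{tail}, the right side tends to $0$ as $k\to\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:clt}}

\begin{proof}[\bf Proof of Proposition \ref{prop:clt}]
Let $B$ be a standard Brownian motion in $\R^n$, independent of $X$, and set $Y_t=B_t+tX$. Let $(\mathcal F_t)$ be the filtration of $Y$. Define
$$
L_t=\int e^{x\cdot Y_t-t|x|^2/2}\mu(dx),\qquad\bar X_t=\e[X\,|\,\mathcal F_t]=\frac1{L_t}\int xe^{x\cdot Y_t-t|x|^2/2}\mu(dx).
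$$
For each $t>0$, the vector $Y_t/\sqrt t$ has the law of $T_{\sqrt t}$. Hence $L_t$ has the law of $Z_{\sqrt t}(T_{\sqrt t})$, and $|\bar X_t|^2$ has the law of $\la x^1\cdot x^2\ra_{\sqrt t}$.

By L\'evy's characterization, the innovation process $\widehat B_t=Y_t-\int_0^t\bar X_s\,ds$ is an $(\mathcal F_t)$-Brownian motion. It\^o's formula gives $dL_t=L_t\bar X_t\cdot dY_t$, and therefore
$$
\log L_{\beta^2}=\int_0^{\beta^2}\bar X_t\cdot d\widehat B_t+\frac{V_N}2,\qquad V_N:=\int_0^{\beta^2}|\bar X_t|^2dt.
$$
Since $\bar X_t$ is a martingale, $\e|\bar X_t|^2\leq\e|\bar X_{\beta^2}|^2$ for $t\leq\beta^2$. The right side is bounded in $N$ by \eqref{tail}. Also, $\Lambda(0)=0$ and $\Lambda'$ is bounded on $[0,\beta^2]$. Proposition \ref{prop:overlap} and dominated convergence give
$$
\e|V_N-v|\leq\int_0^{\beta^2}\e\bigl||\bar X_t|^2-\Lambda'(t)\bigr|\,dt\to0.
$$

The stochastic integral is the terminal value of a continuous martingale whose bracket is $V_N$. By the Dambis--Dubins--Schwarz theorem, it is a real Brownian motion evaluated at time $V_N$. Since $V_N\to v$ in probability, it converges in law to $N(0,v)$. Thus $\log Z_\beta(T_\beta)\Rightarrow N(v/2,v)$. As noted in Section \ref{sec3}, this implies the other two statements in \eqref{clt}.
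\end{proof}

\appendix
\setcounter{secnumdepth}{0}
\section{Appendix}

Here we prove the dimension bound used for Theorem \ref{thm3}. We rely on a classical fact \cite{JK}: for $N\geq5$, the only irreducible representations of the symmetric group $\mathfrak S_N$ of dimension less than $N-1$ are the trivial and sign representations.

\begin{lemma}\label{lem:rep}
Let $G_N$ be one of the three groups in Theorem \ref{thm3}, and let $N\geq\max(5,k+2)$. Let $G_N$ act on $(\R^N)^{\otimes k}$ by $g^{\otimes k}$. Then every invariant subspace of dimension less than $N-1$ is fixed pointwise. If $k=pj$, the same holds for the action of $G_N^p$ by $(g_1\otimes\cdots\otimes g_p)^{\otimes j}$.
\end{lemma}

\begin{proof}
Let $V$ be such a subspace for the first action. Each of the three groups contains $\mathfrak S_N$, so even permutations act trivially on $V$. An entry of a tensor involves at most $N-2$ indices, and on these indices any permutation agrees with an even one. Hence all of $\mathfrak S_N$ acts trivially. This settles the case of permutation matrices.

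In the other two cases, the kernel of the action on $V$ is a normal subgroup that contains the transpositions. In $O(N)$, a transposition is a reflection. All reflections are conjugate and they generate the group, so the kernel is $O(N)$.

For signed permutations, let $\epsilon_i$ denote the change of the $i$-th sign. The kernel contains the commutator of $\epsilon_i$ with the transposition $(i\ l)$, which is $\epsilon_i\epsilon_l$. Thus all the $\epsilon_i$ act on $V$ in the same way. Each entry of a tensor is unchanged by $\epsilon_l$ for any $l$ outside its indices. It follows that every $\epsilon_i$ acts trivially on $V$.

Finally, as a representation of a single factor of $G_N^p$, the space $(\R^N)^{\otimes pj}$ is a direct sum of copies of $(\R^N)^{\otimes j}$. The projections of an invariant subspace onto these copies are invariant and have no larger dimension. By the first statement, each factor acts trivially on any invariant subspace of dimension less than $N-1$.
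\end{proof}

\end{document}
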